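# A Critical Angle in Multimodal Contrastive Learning: From Subspace Constraints to Exact Shared-Space Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal contrastive learning (MCL) places two modalities on one sphere, yet trained models keep them apart. Yi, Douady and Chen attribute this modality gap to a subspace constraint, under which each modality is confined to its own subspace. Their analysis treats single pairs under prescribed von Mises–Fisher distributions. It leaves two questions: (1) What minimizes the full loss under this constraint? (2) Does that minimizer have a gap, or misaligned pairs?

We address both without distributional assumptions. Let $k$ be the dimension of the shared subspace and $\gamma$ the smallest nonzero principal angle. For $k$ above an absolute constant and at every temperature $\tau$, the optimum is the paired uniform distribution on the shared subspace if and only if
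$$\cos\gamma\le 1-\frac{I_{k/2}(1/\tau)}{I_{k/2-1}(1/\tau)}.$$
In this phase the optimum is unique, discards every non-shared direction exactly, has no gap, and is perfectly aligned. For arbitrary angles we determine the optimal loss up to a logarithmic term and bound the gap. Finally, we solve the problem exactly for two hyperplanes with cones of fixed aperture. A gap then appears, and alignment remains perfect.

## 1 Introduction

Vision–language models such as CLIP (Radford et al., 2021) are trained with a contrastive loss. A basic theoretical task is to identify the representations that minimize it.

For **unimodal** learning the answer is known: positive pairs coincide and are uniformly distributed on the sphere (Wang & Isola, 2020; Lu & Steinerberger, 2022). The **multimodal** problem is harder. The two marginal distributions may differ, and the negative-pair term rewards moving them apart. Trained models do separate them, which is called the modality gap (Liang et al., 2022).

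Yi et al. (2025) propose dimension collapse as the cause. They confine the modalities to two hyperplanes and prescribe von Mises–Fisher (vMF) marginals. They then minimize the loss of the pair formed by the two centers, and treat other pairs under an isometry assumption. They conclude that the gap equals the angle between the hyperplanes and that pairs cannot be perfectly aligned.

We minimize the full loss over all joint distributions, for arbitrary subspaces. Our main result, Theorem 2, is a sharp phase transition. **Once the subspaces are separated by a critical angle, the optimum lies exactly in their intersection.** For hyperplanes with CLIP's dimension and temperature, this angle is about $35.8^\circ$. Hyperplanes tilted enough to explain the observed gap of over $70^\circ$ therefore produce no gap at the optimum.

Our contributions are as follows.

- We prove that the paired uniform distribution is the unique optimum for two independent encoders, in every dimension and at every temperature.
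- We find the exact critical angle for collapse onto the shared subspace.
- For all angles, we determine the optimal loss up to a logarithmic term and bound both the gap and the failure of isometry.
- We show that cones of fixed aperture on two hyperplanes force a gap while preserving perfect alignment.

## 2 Preliminary

**Multimodal contrastive learning.** Put $\beta=1/\tau$. Let $\pi$ be the law of a pair $(x,y)$ of unit vectors in $\mathbb R^h$. Indices $i,j$ denote independent draws from $\pi$, and $M_{ij}=\beta\,x_i\cdot y_j$.

**Definition 1 (Gain).** The gain is $G=(G_1+G_2)/2$, where
$$G_1(\pi)=-\mathbb E_i\log\mathbb E_j e^{M_{ij}-M_{ii}},\qquad G_2(\pi)=-\mathbb E_i\log\mathbb E_j e^{M_{ji}-M_{ii}}.$$

If $\pi_N$ is the empirical law of $N$ pairs, their symmetric contrastive loss is exactly
$$\mathcal L_{\rm MCL}=2\log N-2G(\pi_N).$$
Every upper bound on $G$ is thus a lower bound on the loss for every $N$.

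The gain is weakly continuous on a compact set of laws, and every law is a limit of empirical laws. Hence every limit point of $N$-pair minimizers maximizes $G$. Following Yi et al., we call a maximizer a *convergent optimal representation* (COR).

**Definition 2 (Subspace Constraint).** Fix subspaces $\mathbb A,\mathbb B\subset\mathbb R^h$ and require $x\in\mathbb A$, $y\in\mathbb B$. Put $\mathbb C=\mathbb A\cap\mathbb B$, $k=\dim\mathbb C$ and $d=\max(\dim\mathbb A,\dim\mathbb B)$.

Write each modality in its own basis of principal vectors, padding with zeros. In these *principal coordinates*, the cross-modal inner product is $x^\top Sy$, where
$$S=\operatorname{diag}(\sigma_1,\dots,\sigma_d),\qquad 1=\sigma_1=\dots=\sigma_k>\sigma_{k+1}\ge\dots\ge\sigma_d\ge0.$$
Define $\gamma\in(0,\pi/2]$ by $\cos\gamma=\sigma_{k+1}$, with $\cos\gamma=0$ if $d=k$.

**Gap and alignment.** The gap is measured by $\Delta_\mu=|\mathbb Ex-\mathbb Ey|$ in $\mathbb R^h$, or by the angle $\Delta_\theta$ between the means when both are nonzero. A law has *perfect alignment* if $M_{ii}>\max(M_{ij},M_{ji})$ almost surely. It has *intra-modal isometry* if $x_i\cdot x_j=y_i\cdot y_j$ almost surely.

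## 3 Representational Convergence and the Critical Angle

### 3.1 The vMF Partition Function

The vMF family enters only through its partition function. For $u$ uniform on $\mathbb S^{k-1}$, define
$$Z_k(t)=\mathbb Ee^{tu_1},\qquad \rho_k(t)=\frac{Z_k'(t)}{Z_k(t)}=\frac{I_{k/2}(t)}{I_{k/2-1}(t)},\qquad \Phi_k(t)=t-\log Z_k(t),$$
where $I_\nu$ is the modified Bessel function. The paired uniform law on $\mathbb S^{k-1}$ has gain $\Phi_k(\beta)$.

### 3.2 Convergence Without Constraints

**Theorem 1.** *Let $h\ge2$ and $\beta>0$. Every law on $\mathbb S^{h-1}\times\mathbb S^{h-1}$ satisfies $G_1\le\Phi_h(\beta)$ and $G_2\le\Phi_h(\beta)$. Equality holds in either bound if and only if:*

- *(A1) $x=y$ almost surely;*
- *(A2) $x$ is uniform on $\mathbb S^{h-1}$.*

The proof is in Appendix B.1. Yi et al. state this bound for $G$, but their argument covers only equal marginals (Appendix A.3).

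> **Convergence 1:** Two unconstrained encoders gain nothing by separating, at any temperature.

### 3.3 Convergence Under the Subspace Constraint

Define the *critical angle*
$$\gamma_c(k,\beta)=\arccos\bigl(1-\rho_k(\beta)\bigr).$$

**Theorem 2.** *There is an absolute constant $k_0$ with the following property. Suppose either that $k\ge k_0$ and $\beta>0$ is arbitrary, or that $k\ge50$ and $0<\beta\le k/5$. Impose the subspace constraint.*

*(i) If $\gamma\ge\gamma_c$, every law satisfies $G\le\Phi_k(\beta)$. Equality holds if and only if:*

- *(A3) $x=y\in\mathbb C$ almost surely;*
- *(A4) $x$ is uniform on the unit sphere of $\mathbb C$.*

*(ii) If $\gamma<\gamma_c$, then $\max G>\Phi_k(\beta)$, and no COR is supported in $\mathbb C\times\mathbb C$.*

The proof is in Appendix B.2. The threshold does not depend on the ambient dimension, the number of non-shared directions, or the remaining principal angles.

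To see where it comes from, move a fraction $\epsilon$ of the squared norm into the best non-shared direction. To first order this earns $\beta\epsilon\cos\gamma$ and costs $\beta\epsilon(1-\rho_k(\beta))$. Theorem 2 says that when this one perturbation fails, every other configuration fails too, including those with unequal marginals or rare outliers.

For two hyperplanes in $\mathbb R^{512}$ and $\tau=0.01$, we have $k=510$ and $\beta\le k/5$. The explicit case applies, with $\gamma_c\approx35.8^\circ$. At fixed temperature $\gamma_c\sim\sqrt{2\beta/k}$, so every fixed angle exceeds the threshold once $k$ is large.

> **Convergence 2:** At or above the critical angle, both modalities converge to the same uniform law on the shared subspace. There is no gap, and perfect alignment and intra-modal isometry hold exactly.

### 3.4 Convergence for Arbitrary Angles

Below the critical angle some non-shared directions are used. For $t\in(0,1]$ put $\alpha_l=(1-t/\sigma_l)_+$, with $\alpha_l=0$ when $\sigma_l=0$. Define
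$$W(t)=\beta t-\tfrac12\sum_l\log(1-\alpha_l^2),\qquad W_*=\min_{0<t\le1}W(t).$$

**Theorem 3.** *Let $k\ge1$ and $\beta\ge2$. Under the subspace constraint,*
$$W_*-\log(d\beta^3)-14\le\max G\le W_*.$$
*Moreover, with $\varepsilon=12\,(W_*-G(\pi))/\min(k,\beta)$, every law $\pi$ satisfies:*

- *(A5) $\Delta_\mu^2\le\varepsilon$;*
- *(A6) $\mathbb E(x_i\cdot x_j-y_i\cdot y_j)^2\le4\varepsilon$.*

The proof is in Appendix B.3.

> **Convergence 3:** If $\min(k,\beta)/\log(d\beta)\to\infty$, then $\Delta_\mu\to0$ and intra-modal isometry holds asymptotically at the optimum, whatever the principal angles.

## 4 Cones and Modality Alignment

The vMF assumption of Yi et al. also forces nonzero means. To isolate this effect, we fix the aperture of each cone and leave its center and the distribution on it free.

**Theorem 4.** *Let $h\ge4$, $\beta>0$ and $m\in(0,1)$. Let $\mathbb A,\mathbb B$ be distinct hyperplanes at angle $\gamma$. Require $x\cdot c_x=y\cdot c_y=m$ almost surely, for some unit vectors $c_x\in\mathbb A$ and $c_y\in\mathbb B$. Then $G\le\Phi_{h-2}(\beta(1-m^2))$, with equality if and only if:*

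- *(A7) $c_x,c_y\perp\mathbb C$;*
- *(A8) $x-mc_x=y-mc_y$ is uniform on the sphere of radius $\sqrt{1-m^2}$ in $\mathbb C$.*

*Every optimum has $\Delta_\theta\in\{\gamma,\pi-\gamma\}$, intra-modal isometry and perfect alignment.*

The proof is in Appendix B.4.

> **Convergence 4:** Cones of fixed aperture turn the hyperplane angle into a gap. The optimal loss does not depend on that angle, and retrieval remains perfect.

## 5 Conclusion

Under the subspace constraint, the full contrastive loss has an exact critical angle. Beyond it, the optimum already lies in the shared space, so a later shared-space projection changes nothing. Below it, the mean gap is still small when the shared dimension and inverse temperature are large. In these regimes, explaining a gap requires an ingredient besides dimension collapse, and Theorem 4 identifies one that suffices.

## Appendix A: Further Discussion

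### A.1 Related Work

**Optimal representations.** Wang & Isola (2020) and Lu & Steinerberger (2022) prove uniformity when the two marginals agree. Lu and Steinerberger also solve the two-encoder problem for $N\le h+1$. Bangachev et al. (2025) characterize zero-loss configurations when the temperature is trainable. Torralba & Weiss (2026) obtain a water-filling rule for a linear layer under a simplified contrastive loss. We know of no earlier solution of the full loss under a subspace constraint.

**Modality gap.** Zhang et al. (2024) link the gap to dimension collapse at initialization. Chowers et al. (2026) study training dynamics and argue that collapse is neither necessary nor sufficient. Theorem 2 gives an exact counterpart for global optima. Cai et al. (2026) and Mager et al. (2026) emphasize the repulsion between modalities in the negative-pair term. Theorem 1 shows that this repulsion never improves on the paired uniform law.

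**Borrowed tools.** Gaussian factorization followed by Jensen's inequality comes from Lu & Steinerberger (2022). Lemma 1 extends it by retaining a residual kernel, and Pal (2019) uses a related two-step coupling. Passing to midpoints is Minty's trick, used in entropic transport by Carlier et al. (2022) and Malamut & Sylvestre (2023). The Brownian exit identity in Lemma 5 is classical (Kent, 1978). The Gaussian kernel in Theorem 3 is Mehler's, familiar from Gaussian entropic transport (del Barrio & Loubes, 2020).

### A.2 Limitations

Our results concern global optima and do not describe training dynamics. The upper bounds hold for any data, but attaining them requires noiseless pairing and sufficiently expressive encoders. We have not optimized $k_0$, and the proof gives a large value. Below the critical angle we do not identify the optimizer exactly, and Theorem 3 is mainly of asymptotic use.

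### A.3 Connections With the Results of Yi et al.

Their proof of Theorem 1 first imposes $x=y$ and then minimizes the negative-pair term. That term can be smaller for unequal marginals, such as antipodal point masses, so the terms cannot be optimized in sequence. Our Theorem 1 supplies the missing comparison.

Their subspace results concern single pairs with vMF marginals. Theorem 2 shows that their conclusions do not extend to the full loss with free marginals. Theorem 4 recovers their orthogonal centers and equal shared projections, and derives intra-modal isometry. It also shows that these properties are compatible with perfect alignment.

## Appendix B: Proofs

In B.1–B.3 we multiply all representations by $R=\sqrt\beta$ and use principal coordinates, so that $M_{ij}=x_i^\top Sy_j$. We write $\Delta x=x_i-x_j$, and similarly for other variables. For a law $\eta$ and a bounded kernel $X$, put
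$$\Psi_\eta(X)=\mathbb E_i\log\mathbb E_je^{X_{ij}}.$$

Let $g$ be a probability density with respect to $\eta$, with expectation $\tilde{\mathbb E}$. Gibbs' variational inequality and $\mathbb Eg\log g\le\operatorname{Var}g$ give
$$\Psi_\eta(X)\ge\mathbb E_i\tilde{\mathbb E}_jX_{ij}-\operatorname{Var}g.\tag{1}$$
For a bounded random vector $p$, completing the square and Cauchy–Schwarz give
$$\mathbb Ep\cdot\tilde{\mathbb E}p\ge-\tfrac14|\tilde{\mathbb E}p-\mathbb Ep|^2\ge-\tfrac14\operatorname{Var}(g)\,\mathbb E|p|^2.\tag{2}$$
For a finite mixture $\pi=\sum_n\epsilon_n\eta_n$, keeping only negatives from the same component gives
$$G_1(\pi)\le\sum_n\epsilon_n\bigl(G_1(\eta_n)-\log\epsilon_n\bigr)\le\log\sum_ne^{G_1(\eta_n)}.\tag{3}$$
The same holds for $G_2$ and $G$.

### B.1 Details of Theorem 1

#### B.1.1 Proof of Theorem 1

Apply Theorem S1 with $k=h$, $r=R$ and $B=0$, and then exchange the modalities. The paired uniform law attains both bounds. ∎

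#### B.1.2 Auxiliary Theorem

**Theorem S1.** *Let $k\ge2$ and $r>0$. Let $(x,y,B)$ have law $\pi$, with $x,y\in\mathbb R^k$, $|x|=r$, $|y|\le r$, and $B$ a bounded scalar. Then*
$$\Psi_\pi\bigl(x_i\cdot(y_j-y_i)+B_j-B_i\bigr)\ge-\Phi_k(r^2).$$
*Equality forces $x=y$ to be uniform on the sphere of radius $r$.*

*Proof.* Apply Lemma 3 with $e=x/r$ and $a_0=r$ to obtain $t$, $\tilde y$ and $\zeta$. Apply (5) to $\zeta$. Under each $\pi_\omega$, Jensen's inequality and symmetrization bound the integrand in (5) below by half the mean of
$$|\Delta\zeta|^2-\Delta x\cdot\Delta y=\tfrac14|\Delta(x-\tilde y)|^2+r(t_i+t_j)(1-e_i\cdot e_j)\ge0.$$
This proves the inequality.

At equality, $\zeta$ is uniform. Each $\pi_\omega$ is equivalent to $\pi$, so both terms on the right vanish almost surely. Thus $x-\tilde y$ is constant, and $x=\zeta+x_0$ for a constant $x_0$. Taking expected squared norms gives $x_0=0$, so $x=\tilde y=\zeta$. Since $e_i\ne e_j$ almost surely, also $t=0$. Hence $y=x$. ∎

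#### B.1.3 Technical Lemmas

**Lemma 1 (Localization).** *Attach to each draw $i$ a positive probability density $f_i$ with respect to a probability measure $\nu$. Suppose $K_{ij}=\int f_if_j\,d\nu$ is bounded. Put*
$$\bar f=\mathbb E_if_i,\qquad \pi_\omega(di)=\frac{f_i(\omega)}{\bar f(\omega)}\pi(di),\qquad H=\int\bar f\log\bar f\,d\nu\ge0.$$
*For every bounded kernel $X$,*
$$\Psi_\pi(\log K+X)\ge H+\int\Psi_{\pi_\omega}(X)\,\bar f\,d\nu.\tag{4}$$
*Also, $\int\pi_\omega\,\bar f\,d\nu=\pi$.*

*Proof.* We have
$$\mathbb E_jK_{ij}e^{X_{ij}}=\int\Bigl(\bar f(\omega)\,\mathbb E_{j\sim\pi_\omega}e^{X_{ij}}\Bigr)f_i(\omega)\,d\nu.$$
Take logarithms, apply Jensen's inequality for $f_i\,d\nu$, and average over $i$. The last claim follows from $\int f_i\,d\nu=1$. ∎

**Lemma 2 (Spherical Factorization).** *Fix $r>0$. For $a\in\mathbb R^k$ with $|a|=r$, put $f_a(\omega)=e^{\omega\cdot a}/Z_k(r|\omega|)$. These are probability densities with respect to a common probability measure $\nu$, and*
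$$\int f_af_{a'}\,d\nu=\frac{e^{a\cdot a'}}{Z_k(r^2)}.$$
*Consequently, if $|\zeta_i|=r$ and $f_i=f_{\zeta_i}$, every bounded kernel $Y$ satisfies*
$$\Psi_\pi(Y)\ge-\Phi_k(r^2)+H+\int\Psi_{\pi_\omega}\bigl(Y+\tfrac12|\Delta\zeta|^2\bigr)\bar f\,d\nu.\tag{5}$$
*Here $H=0$ only if $\zeta$ is uniform.*

*Proof.* Let $\nu$ have density $e^{-r^2}Z_k(r|\omega|)^2/Z_k(r^2)$ with respect to the standard Gaussian. The Gaussian moment generating function gives the product formula. The average of $f_{a'}$ over uniform $a'$ is $1$. Averaging the formula once shows $\int f_a\,d\nu=1$, and averaging twice shows that $\nu$ has mass one.

Since $\log K_{ij}=\Phi_k(r^2)-|\Delta\zeta|^2/2$, (5) follows from (4). If $H=0$, then $\bar f=1$, so $\zeta$ has the moment generating function of the uniform law. ∎

**Lemma 3 (Outward Push).** *Let $e_i$ be unit vectors and $a_0>0$, and suppose $|a_0e_i+y_i|\le2r$. There are vectors $\zeta_i$ of norm $r$ with*
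$$a_0\,\Delta e\cdot\Delta y\le|\Delta\zeta|^2.$$

*Proof.* Take the largest $t_i\ge0$ for which $\tilde y_i=y_i+t_ie_i$ satisfies $|a_0e_i+\tilde y_i|=2r$. Put $\zeta_i=(a_0e_i+\tilde y_i)/2$. Then
$$|\Delta\zeta|^2-a_0\Delta e\cdot\Delta y=\tfrac14|\Delta(a_0e-\tilde y)|^2+a_0(t_i+t_j)(1-e_i\cdot e_j)\ge0.\qquad∎$$

### B.2 Details of Theorem 2

Write $\Phi=\Phi_k(\beta)$ and
$$\rho=\rho_k(\beta),\quad\lambda=1-\rho,\quad T=\beta\rho,\quad v=\beta^2\rho_k'(\beta),\quad b(s)=\int_{\beta s}^{\beta}\bigl(\rho-\rho_k(t)\bigr)dt.$$
The letters $c,C$ denote positive absolute constants that may change between lines. Let $\pi_{\mathbb C}$ be the law described by (A3)–(A4).

Split $x=(x^C,x^P)$ into its first $k$ coordinates and the rest. Split $y$ and $S=I\oplus S_P$ in the same way. Define
$$z=\frac{x^C+y^C}2,\qquad s=\frac{|z|}R,\qquad p=S_P^{1/2}\frac{x^P+y^P}2,\qquad w=S^{1/2}\frac{x-y}2.$$
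Then
$$\tfrac12(M_{ij}+M_{ji})=z_i\cdot z_j+p_i\cdot p_j-w_i\cdot w_j.\tag{6}$$

Except in the proof of part (ii), we assume $\cos\gamma\le\lambda$. Since $|x+y|^2+|x-y|^2=4\beta$, this gives
$$|p|^2\le\lambda\bigl(\beta(1-s^2)-|w|^2\bigr),\qquad M_{ii}\le\lambda\beta+Ts_i^2-(1+\lambda)|w_i|^2.\tag{7}$$
Call a pair *regular* if $|w|^2\le Ts^2$, and *irregular* otherwise.

Lemma 5 assigns to $z$ a random lift $\hat z$ on the sphere of radius $R$. We write $H(\pi)$ for the quantity $H$ of Lemma 1 with $f_i=\mathbb E[f_{\hat z_i}\mid z_i]$.

#### B.2.1 Proof of Theorem 2

**Part (ii).** Let $u$ be uniform on $\mathbb S^{k-1}$ and let $\xi$ be an independent random sign. In principal coordinates take $x=y=R(\sqrt{1-\epsilon}\,u,\sqrt\epsilon\,\xi,0,\dots,0)$. The gain is
$$\Phi_k(\beta(1-\epsilon))+\beta\epsilon\cos\gamma-\log\cosh(\beta\epsilon\cos\gamma).$$
Its derivative at $\epsilon=0$ is $\beta(\cos\gamma-\lambda)>0$. Thus $\max G>\Phi$, and Theorem 1 excludes laws supported in $\mathbb C\times\mathbb C$.

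**Part (i).** We have $G(\pi_{\mathbb C})=\Phi$. Theorem S2(a) settles $\beta\le k/5$. So assume $\beta\ge k/5$, $k$ large, and $G(\pi)\ge\Phi$. By Theorem S2(b), it suffices to show that almost every pair is regular.

Suppose instead that $\pi=(1-\epsilon)\pi_++\epsilon\pi_-$, with $\pi_+$ regular, $\pi_-$ irregular and $\epsilon>0$. Theorem S3 excludes $\epsilon=1$.

**Step 1: Irregular pairs are exponentially rare.** Put $D=\Phi-G(\pi_+)\ge0$. By (3) and Theorem S3,
$$(1-\epsilon)D+ck\epsilon\le\epsilon\log(e/\epsilon).$$
Hence $\epsilon\le e^{-ck}$ and $D\le e^{-ck}$. By Theorem S2(b), $H(\pi_+)\le e^{-ck}$ and $\mathbb E_{\pi_+}(1-s)\le e^{-ck}$.

**Step 2: Every query has a substantial denominator.** Work under $\pi_+$, viewing $z$ and $\hat z$ as vectors in $\mathbb R^d$. We have $|x-z|^2+|y-z|^2=2\beta(1-s^2)$. Together with Lemma 5, this yields
$$\mathbb E|y-\hat z|^2\le16\beta\,\mathbb E(1-s)\le\beta e^{-ck}.\tag{8}$$

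Consider the Markov kernel that sends $\omega$ to a point $a$ of the sphere with density $f_a(\omega)$ relative to the uniform law. It sends $\nu$ to the uniform law. It sends $\bar f\nu$ to the law with density $\mathbb Ee^{\hat z\cdot a}/Z_k(\beta)$. By data processing and Pinsker's inequality, these two laws differ by at most $e^{-ck}$ in total variation.

The second law is a mixture of vMF laws centered at $\hat z$. For a unit vector $e\in\mathbb R^k$, the vMF moment formulas are
$$\mathbb E[e\cdot a\mid\hat z]=\rho\,e\cdot\hat z,\qquad\mathbb E\Bigl[(e\cdot a)^2-\tfrac\beta k\,\Big|\,\hat z\Bigr]=\rho\,\rho_{k+2}(\beta)\Bigl((e\cdot\hat z)^2-\tfrac\beta k\Bigr).$$
Both coefficients are at least $c$ by Lemma 4(d). Combining this with (8), the variable $\xi=e\cdot y^C/R$ satisfies
$$|\mathbb E\xi|\le e^{-ck},\qquad\mathbb E\xi^2\ge1/k-e^{-ck},$$
uniformly in $e$. As $|\xi|\le1$,
$$\Pr(\xi>0)\ge\tfrac12(\mathbb E\xi^2+\mathbb E\xi)\ge\frac1{3k}.$$

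Now fix any query $x_*$ of norm $R$. Its non-shared score satisfies $|x_*^P\cdot S_Py^P|\le\lambda R|y^P|\le k|y^P|/R$. By (8), this exceeds $1$ with probability at most $e^{-ck}$. For large $k$ we obtain
$$\mathbb E_\pi e^{x_*^\top Sy}\ge\frac1{10k}.$$
The same holds with the modalities exchanged.

**Step 3: Contradiction.** By (7) and Lemma 4, every irregular pair has $M_{ii}\le\lambda\beta=\Phi-b(0)\le\Phi-ck$. Use Step 2 for irregular queries, and keep only regular negatives for regular queries. This gives
$$\begin{aligned}G(\pi)&\le(1-\epsilon)\bigl(G(\pi_+)-\log(1-\epsilon)\bigr)+\epsilon\bigl(\Phi-ck+\log(10k)\bigr)\\&\le\Phi+\epsilon\bigl(1-ck+\log(10k)\bigr)<\Phi.\end{aligned}$$
This contradicts $G(\pi)\ge\Phi$. ∎

#### B.2.2 Auxiliary Theorems

**Theorem S2.**

*(a) If $k\ge50$ and $\beta\le k/5$, every law satisfies $G\le\Phi$.*

*(b) If $k\ge k_0$, $\beta\ge k/5$ and almost every pair is regular, then*
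$$\Phi-G(\pi)\ge H(\pi)+ck\,\mathbb E(1-s)^2.$$
*In both cases, $G(\pi)=\Phi$ forces $\pi=\pi_{\mathbb C}$.*

*Proof.* Cauchy–Schwarz in the index $j$ gives
$$-G\ge\Psi_\pi\bigl(\tfrac12(M_{ij}+M_{ji})-M_{ii}\bigr).$$
By (6), (7) and Lemma 5, the kernel on the right is at least $-\Phi+\log K_{ij}+X_{ij}$, where $b_i=b(s_i)$ and
$$X_{ij}=Ts_i(s_j-s_i)+b_i+s_ib_j+p_i\cdot p_j-w_i\cdot w_j+(1+\lambda)|w_i|^2.\tag{9}$$
Lemma 1 therefore gives
$$\Phi-G(\pi)\ge H(\pi)+\int\Psi_{\pi_\omega}(X)\,\bar f\,d\nu.$$
Apply Lemma 6 to each $\pi_\omega$ for (a), and Lemma 7 for (b).

At equality, $s=1$ almost surely, so $x=y=z=\hat z$. Also $H(\pi)=0$, so this point is uniform by Lemma 2. ∎

**Theorem S3.** *If $k\ge k_0$, $\beta\ge k/5$ and almost every pair is irregular, then $G\le\Phi-ck$.*

*Proof.* By symmetry it suffices to bound $G_1$. Write $x^C=ae$ with $a\ge0$ and $|e|=1$. Put $t_n=\beta\exp(-n/k)$. For each $n\ge0$ with $t_n\ge1$, class $n$ consists of the pairs with $aR\in(t_{n+1},t_n]$. The remaining pairs form a bottom class, on which $aR<1$.

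**Step 1: A bound within one class.** Let $\eta$ be a law on class $n$, and put $a_0=t_n/R$. Suppose there are vectors $\zeta_i$ of norm $r$ with $a_0\Delta e\cdot\Delta y^C\le|\Delta\zeta|^2$. We claim that
$$G_1(\eta)\le\Phi_k(r^2)+\mathbb E_\eta|p|^2+3.\tag{10}$$

Apply (5). Under each localized law, use (1) with $g=a/\bar a$, where $\bar a$ is the mean of $a$. Then $|g-1|\le2/k$, so $\operatorname{Var}g\le1$. Symmetrization and $a_i\le a_0$ give
$$\mathbb E_i\tilde{\mathbb E}_j\,x_i^C\cdot(y_j^C-y_i^C)=-\frac{\mathbb E_i\mathbb E_j\,a_ia_j\,\Delta e\cdot\Delta y^C}{2\bar a}\ge-\tfrac12\mathbb E_i\tilde{\mathbb E}_j|\Delta\zeta|^2.$$
This is cancelled by the term $\frac12|\Delta\zeta|^2$ in (5).

The untilted non-shared part satisfies
$$\mathbb E_i\mathbb E_j\,x_i^P\cdot S_P(y_j^P-y_i^P)\ge-\tfrac12\mathbb E_i\mathbb E_j|\Delta p|^2\ge-\mathbb E|p|^2.\tag{11}$$
Tilting changes it by at most $2\lambda\beta/k\le2$. This proves (10).

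**Step 2: Classes with $t_n>\beta/k$.** There are at most $k\log k+1$ of these. Split each into $k$ subclasses on which $s\in[(l-1)/k,l/k]$. On such a subclass, Lemma 3 applies with $r=R(l+1)/k$, because $a_0-a\le R/k$.

Put $u=r^2/\beta$, so $u\le s^2+8/k$. Irregularity and (7) give $s^2\le1/(1+\rho)\le6/7$, so $u\le1$ for large $k$. They also give
$$|p|^2\le\lambda\beta\bigl(1-(1+\rho)s^2\bigr)\le\lambda\beta(1-u)-\lambda Tu+16.$$
By (10) and Lemma 4, the subclass has
$$G_1\le\Phi-b(u)-\lambda Tu+19\le\Phi-ck.$$

**Step 3: Classes with $1\le t_n\le\beta/k$.** Put $r=\sqrt{t_n}$. Apply Lemma 3 with $r$ in place of $a_0$ and $(r/R)y^C$ in place of $y$. The resulting vectors satisfy the hypothesis of Step 1, so
$$G_1\le\Phi_k(t_n)+\lambda\beta+3.$$
Lemma 4(a) gives $\Phi_k'(t)\ge1/(3t)$ for $t\ge1$. Successive bounds thus decrease by at least $1/(3k)$. The sum of $e^{G_1}$ over these classes is at most
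$$Ck\,e^{\Phi_k(\beta/k)+\lambda\beta}\le Ck\,e^{\Phi-b(1/k)+1}\le e^{\Phi-ck}.$$

**Step 4: Summation.** On the bottom class, Jensen's inequality and (11) give $G_1\le\lambda\beta+2\le\Phi-ck$. Combining all classes by (3) yields $G_1\le\Phi-ck+C\log k$, which suffices for large $k$. ∎

#### B.2.3 Technical Lemmas

We use the following standard facts (Schou, 1978; Watson, 1983). For $k\ge2$, the function $\rho_k$ is increasing and concave on $[0,\infty)$, takes values in $[0,1)$, vanishes at $0$, and satisfies
$$\rho_k'=1-\rho_k^2-\frac{k-1}t\rho_k,\qquad\frac1{\rho_k}=\frac kt+\rho_{k+2}.\tag{12}$$

**Lemma 4 (Bessel Estimates).** *Let $k\ge2$.*

*(a) $\dfrac{k-1}{k-1+2t}\le1-\rho_k(t)\le\dfrac k{k+t}$.*

*(b) $T\le\beta^2/k$ and $0\le T-v\le2T^2/k$.*

*(c) For $s\in[0,1]$, $b(s)\ge v(1-s)^2/2$ and $\Phi_k(\beta s)+\lambda\beta(1-s)=\Phi-b(s)$.*

*(d) If $\beta\ge k/5$, then $\rho\ge1/6$, $\rho_{k+2}(\beta)\ge c$, $\lambda\beta\le k$, $\lambda T\ge ck$ and $v\ge ck$.*

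*Proof.* (a) The first identity in (12) gives $(k-1)\rho_k/t\le2(1-\rho_k)$. The second gives $1/\rho_k\le k/t+1$.

(b) Put $T_+=\beta\rho_{k+2}(\beta)$. By (12), $\beta^2/T=k+T_+$ and $T-v=T(T-T_+)$. Concavity gives $v\le T$, so $\rho_{k+2}\le\rho_k$ in every dimension. Hence $\beta^2/T_+\le\beta^2/T+2$, and $T-T_+\le2TT_+/\beta^2\le2T/k$.

(c) Concavity gives $\rho-\rho_k(t)\ge\rho_k'(\beta)(\beta-t)$. Integrate this for the inequality, and integrate $\Phi_k'=1-\rho_k$ for the identity.

(d) All claims but the last follow from (a), which also gives $\lambda\ge k/(14\beta)$ and $1-\rho_k(28\beta)\le k/(28\beta)$. By concavity,
$$27\beta\rho_k'(\beta)\ge\rho_k(28\beta)-\rho\ge\frac k{28\beta}.\qquad∎$$

**Lemma 5 (Brownian Lift).** *Each $z\in\mathbb R^k$ with $|z|=Rs\le R$ has a random lift $\hat z$ with $|\hat z|=R$ and $\mathbb E|\hat z-z|^2\le4\beta(1-s)$. The densities $f_i=\mathbb E[f_{\hat z_i}\mid z_i]$ have a kernel $K$ satisfying*
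$$z_i\cdot z_j\ge\log K_{ij}+\log Z_k(\beta)-T(1-s_is_j)+b_i+s_ib_j.$$

*Proof.* Let $B_t$ be Brownian motion started at $z$, and let $\vartheta$ be its hitting time of the sphere of radius $R$. For $|a|=R$, the martingale $e^{a\cdot B_t-\beta t/2}$ is bounded up to $\vartheta$. Hence
$$\mathbb E\,e^{a\cdot B_\vartheta-\beta\vartheta/2}=e^{a\cdot z}.$$
Averaging over $a$ shows that $\mathbb Ee^{-\beta\vartheta/2}=e^{-\ell}$, where
$$\ell=\log Z_k(\beta)-\log Z_k(\beta s)=T(1-s)-b(s).$$
Let $\hat z$ have the law of $B_\vartheta$ weighted by $e^{\ell-\beta\vartheta/2}$. Then
$$\mathbb Ee^{a\cdot\hat z}=e^{a\cdot z+\ell}\qquad\text{whenever }|a|=R.\tag{13}$$

Write $z=Rsu$ with $|u|=1$. Apply (13) to $\hat z_i$, then Jensen's inequality for the concave power $s_i$, and then (13) to $\hat z_j$:
$$Z_k(\beta)K_{ij}=\mathbb Ee^{\hat z_i\cdot\hat z_j}=e^{\ell_i}\,\mathbb Ee^{z_i\cdot\hat z_j}\le e^{\ell_i}\bigl(\mathbb Ee^{Ru_i\cdot\hat z_j}\bigr)^{s_i}=e^{z_i\cdot z_j+\ell_i+s_i\ell_j}.$$
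Substituting the formula for $\ell$ proves the kernel bound.

Finally, Jensen's inequality in (13) with $a=-Ru$, together with $\ell\le\beta(1-s)$, gives $\mathbb E\,\hat z\cdot u\ge R(2s-1)$. Thus $\mathbb E|\hat z-z|^2\le\beta(1-s)(1+3s)$. ∎

**Lemma 6.** *If $k\ge50$ and $\beta\le k/5$, then for every law $\eta$ of pairs, the kernel (9) satisfies*
$$\Psi_\eta(X)\ge\tfrac T7\bigl(\mathbb E(1-s)\bigr)^2.$$

*Proof.* Put $\delta=1-s$ and $V=\operatorname{Var}s$, and let bars denote means. Note that $V\le\mathbb E\delta^2\le\bar\delta$. Apply (1) with
$$g=1+\theta(s-\bar s),\qquad\theta=5T/k\le1/5,\qquad\operatorname{Var}g=\theta^2V.$$
We bound the four parts of $\mathbb E_i\tilde{\mathbb E}_jX_{ij}$.

1. The first term has mean $-TV+\theta T\bar sV\ge-TV+\theta TV-\theta T\bar\delta^2$.
2. We have $\operatorname{Cov}(\delta^2,\delta)=\mathbb E(\delta-\bar\delta)^2(\delta+\bar\delta)\le(1+\bar\delta)V$ and $(1+\bar s)\mathbb E\delta^2\ge2V+\bar\delta^2$. Lemma 4(c) and $\bar s(1+\bar\delta)\le1$ then give
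$$\mathbb Eb+\bar s\,\tilde{\mathbb E}b\ge\tfrac v2\bigl[(1+\bar s)\mathbb E\delta^2-\theta\bar s\operatorname{Cov}(\delta^2,\delta)\bigr]\ge vV+\tfrac v2\bar\delta^2-\tfrac{\theta v}2V.$$
3. By (7), $\mathbb E|p|^2\le2\beta\bar\delta$. Thus (2) gives $\mathbb Ep\cdot\tilde{\mathbb E}p\ge-\theta^2\beta\bar\delta^2/2$.
4. The $w$ terms have nonnegative total, because $|\mathbb Ew|\,|\tilde{\mathbb E}w|\le\sqrt{1+\theta^2V}\,\mathbb E|w|^2$ and $\lambda\ge4/5$.

Adding these bounds and using $v\le T$,
$$\Psi_\eta(X)\ge V\Bigl[\tfrac{\theta T}2-(T-v)-\theta^2\Bigr]+\bar\delta^2\Bigl[\tfrac v2-\theta T-\tfrac{\theta^2\beta}2\Bigr].$$
By Lemma 4(b), the first bracket is at least $T^2/(2k)-25T^2/k^2\ge0$. The second is at least $(0.46-0.2-0.1)T\ge T/7$. ∎

**Lemma 7.** *If $k\ge k_0$, $\beta\ge k/5$ and $\eta$ is a law of regular pairs, then $\Psi_\eta(X)\ge ck\,\mathbb E(1-s)^2$.*

*Proof.* Put $q=\sqrt{s^2-|w|^2/T}\in[0,s]$ and $\varepsilon=\mathbb E(1-q)^2$. Cauchy–Schwarz for the vectors $(\sqrt Tq,w)$ gives $Ts_is_j-w_i\cdot w_j\ge Tq_iq_j$. By Lemma 4, there is an absolute $c_1\in(0,1]$ with
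$$b(s)+\lambda|w|^2\ge\tfrac v2(1-s)^2+\lambda T(s-q)^2\ge2c_1k(1-q)^2.$$
Dropping $s_ib_j\ge0$ from (9), we obtain
$$\Psi_\eta(X)\ge2c_1k\varepsilon+\Psi_\eta(Y),\qquad Y_{ij}=Tq_i(q_j-q_i)+p_i\cdot p_j.$$
Since $\varepsilon\ge\mathbb E(1-s)^2$, it suffices to show $\Psi_\eta(Y)\ge-c_1k\varepsilon$. By (7), $|p|^2\le\min\{k,2k(1-q)\}$.

**Case 1: $\sqrt\varepsilon\le c_1/4$.** Then $\bar q\ge1/2$. Use (1) with $g=q/\bar q$, for which $\operatorname{Var}g\le4\varepsilon$. Under this tilt, $\mathbb E_i\tilde{\mathbb E}_j\,q_i(q_j-q_i)=0$. Hence (2) gives
$$\Psi_\eta(Y)\ge-(4+2k\sqrt\varepsilon)\varepsilon\ge-c_1k\varepsilon$$
once $k\ge8/c_1$.

**Case 2: $\sqrt\varepsilon>c_1/4$.** We use a Turán-type count. Put
$$D_i=\eta\{j:\ q_j\ge q_i,\ p_i\cdot p_j\ge-1\}.$$
Let $U$ be a set of positive mass, and draw $i,j$ independently from $\eta$ conditioned on $U$. The variable $p_i\cdot p_j$ has nonnegative mean and is at most $k$. It is therefore at least $-1$ with probability at least $1/(k+1)$. By symmetry, at least half of this event has $q_j\ge q_i$. Thus
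$$\int_UD_i\,d\eta\ge\frac{\eta(U)^2}{2k+2}.$$
Taking $U=\{D_i\le t\}$ gives $\eta\{D_i\le t\}\le(2k+2)t$. It follows that $\mathbb E\log D_i\ge-1-\log(2k+2)$. Since $\mathbb E_je^{Y_{ij}}\ge D_i/e$,
$$\Psi_\eta(Y)\ge-2-\log(2k+2)\ge-c_1k\varepsilon$$
for large $k$. ∎

### B.3 Proof of Theorem 3

Fix $t\in(0,1)$ and call $l$ *active* if $\alpha_l>0$. Put $a_l=\alpha_l/(t(1+\alpha_l))$ and $\Lambda=-\frac12\sum_l\log(1-\alpha_l^2)$. Define
$$\log K(g,g')=\Lambda+\sum_{l\text{ active}}\Bigl[-\frac{\sigma_l}2(g_l-g_l')^2+\frac t2\bigl(g_l^2+g_l'^2\bigr)\Bigr].\tag{14}$$
This is the density, relative to the product of the marginals, of two Gaussian vectors with coordinate variances $a_l$ and correlations $\alpha_l$. Composing two steps of correlation $\sqrt{\alpha_l}$ factors it as in Lemma 1.

**Step 1: Upper bound.** Let $g$ be the midpoint $(x+y)/2$ minus its mean. Apply (4) with $X_{ij}=M_{ij}-M_{ii}-\log K(g_i,g_j)$, and then Jensen's inequality under each $\pi_\omega$. Since $\Delta x^\top S\Delta y\le\Delta g^\top S\Delta g$,
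$$G_1\le\int\mathbb E_{i,j\sim\pi_\omega}\bigl[\log K(g_i,g_j)+\tfrac12\Delta g^\top S\Delta g\bigr]\bar f\,d\nu\le\Lambda+t\,\mathbb E|g|^2.$$
The last step uses (14) on active coordinates and $\sigma_l\le t$ on the others. The same bound holds for $G_2$. Expanding $\mathbb E|g|^2$ gives
$$G\le W(t)-\frac t4\bigl(\mathbb E|x-y|^2+|\mathbb Ex+\mathbb Ey|^2\bigr).\tag{15}$$

**Step 2: Gap and isometry.** We have $W'(t)=\beta-\sum_la_l$, $W(0+)=\infty$ and $W'(1)>0$. The minimizer is therefore interior and satisfies
$$\beta t=\sum_l\frac{\alpha_l}{1+\alpha_l}\ge\frac{k(1-t)}2.$$
Thus $\beta t\ge\min(k,\beta)/3$. Returning to unit vectors, (15) gives $\mathbb E|x-y|^2+|\mathbb Ex+\mathbb Ey|^2\le\varepsilon$ in principal coordinates.

These coordinates preserve inner products within each modality. Hence
$$\Delta_\mu^2\le2|\mathbb Ex|^2+2|\mathbb Ey|^2=|\mathbb Ex-\mathbb Ey|^2+|\mathbb Ex+\mathbb Ey|^2\le\varepsilon.$$
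Finally, (A6) follows from $|x_i\cdot x_j-y_i\cdot y_j|\le|x_i-y_i|+|x_j-y_j|$.

**Step 3: Lower bound.** Now put $g_l=\sqrt{a_l}\,\xi_l$ with $\xi$ standard Gaussian, and let $t$ range over $[t_0,1]$, where $t_0=1/(12\beta)$. We have $a_1(t_0)\ge4\beta$, $a_l(1)=0$ and $|a_l'|\le2/t^2$ almost everywhere.

With probability at least $1/2$, both $\xi_1^2\ge1/4$ and $|\xi|^2\le10d$. On this event, $|g|^2$ passes from at least $\beta$ to $0$ with slope at most $2880\,d\beta^2$ in absolute value. By Fubini's theorem, some $t$ satisfies
$$\Pr\bigl(|g|^2\in[\beta-1,\beta]\bigr)\ge\frac1{5760\,d\beta^2}.$$
Restrict $g^\top Sg$ further to a most likely unit interval. This gives an event $E$ with $\Pr(E)\ge1/(8640\,d\beta^3)$.

Condition on $E$ and take $x=y=Rg/|g|$. This uses only active coordinates, so it satisfies the subspace constraint. Normalization changes each score by at most $1$, and (14) gives
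$$M_{ij}-M_{ii}\le\log K(g_i,g_j)-W(t)+4.$$
Since $\mathbb E_jK(g_i,g_j)\le1/\Pr(E)$,
$$G\ge W(t)-4+\log\Pr(E)\ge W_*-\log(d\beta^3)-14.\qquad∎$$

### B.4 Proof of Theorem 4

We work with unit vectors in $\mathbb R^h$. Put $x'=x-mc_x$ and $y'=y-mc_y$. Both have norm $\sqrt{1-m^2}$. They lie in the $(h-2)$-dimensional spaces $\mathbb A'=\mathbb A\cap c_x^\perp$ and $\mathbb B'=\mathbb B\cap c_y^\perp$. If $P$ is the projection onto $\mathbb A'$, then
$$M_{ij}-M_{ii}=\beta\,x_i'\cdot(Py_j'-Py_i')+B_j-B_i,\qquad B=\beta m\,c_x\cdot y.$$
Theorem S1 gives $G_1\le\Phi_{h-2}(\beta(1-m^2))$, and the same bound holds for $G_2$.

At equality, $Py'=x'$ is uniform on its sphere in $\mathbb A'$. Since $|y'|=|x'|$, this forces $y'=x'$. Hence $\mathbb A'\subset\mathbb B'$, and comparing dimensions gives $\mathbb A'=\mathbb B'=\mathbb C$. This proves (A7) and (A8).

Conversely, under (A7) and (A8),
$$x_i\cdot y_j=m^2\,c_x\cdot c_y+x_i'\cdot x_j',\qquad x_i\cdot x_j=y_i\cdot y_j=m^2+x_i'\cdot x_j'.$$
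The bound is therefore attained and intra-modal isometry holds. Alignment is perfect because $x_i'\ne x_j'$ almost surely. The means are $mc_x$ and $mc_y$, and (A7) gives $c_x\cdot c_y=\pm\cos\gamma$. ∎
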